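\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normsq}[1]{\norm{#1}^2}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Short Convergence Proof for\\ Selectable Set Randomized Kaczmarz}
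\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selectable Set Randomized Kaczmarz (SSRK) solves a consistent linear system by random projections, skipping equations that are known to hold already. Yaniv, Moorman, Swartworth, Tu, Landis and Needell bounded its expected progress per step for arbitrary sampling weights and matrices of any rank. We prove their theorem in one paragraph. At each iteration we rescale the equations so that the squared length of each selectable row equals its probability of being chosen. Every equation then contributes exactly its squared residual to the expected progress, and no weighted sum has to be manipulated. We also give a short induction for their bound on the size of the Gramian selectable set, which needs neither connectivity nor an initial waiting period.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Kaczmarz method, Selectable set, Row scaling, Adaptive sampling, Least norm solution}

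\section{Introduction}

The Kaczmarz method \cite{kaczmarz} solves a linear system $\mA\vx=\vb$ while reading one equation at a time, which makes it attractive for very large problems. From the iterate $\vx^k$, it picks a row index $i_k$ and moves to the nearest point that satisfies the corresponding equation:
\begin{equation}\label{eqn:update}
\vx^{k+1}=\vx^k-\frac{\mA_{i_k}\vx^k-b_{i_k}}{\normsq{\mA_{i_k}}}\,\mA_{i_k}^T .
\end{equation}
In the Randomized Kaczmarz method (RK), the indices are drawn independently from a fixed distribution. Some draws land on an equation that already holds, and the iterate does not move. Selectable Set Randomized Kaczmarz (SSRK) keeps a record of equations known to hold and draws only from the others.

The main theorem of Yaniv et al.\ \cite[Theorem 3.1]{yaniv} measures the benefit: the progress guaranteed for RK is divided by the total probability of the selectable rows. The purpose of this paper is to simplify the proof of that theorem.

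\subsection{Related Work}

Strohmer and Vershynin \cite{sv} proved linear convergence of RK with probabilities proportional to the squared row norms. Their proof uses the Pythagorean theorem and the cancellation of these probabilities against the denominator in \eqref{eqn:update}, and so does ours. Zouzias and Freris \cite{zf} treated matrices of any rank by working in the row space, as we do. Gower and Richt\'arik \cite{gr} covered general fixed distributions, and Gower et al.\ \cite{gmmn} studied adaptive ones.

Censor, Herman and Jiang \cite{chj} pointed out that rescaling the equations changes the row norms but not the projections. They raised this as an objection to sampling by row norms. Here it is the tool that shortens the proof. A fixed normalization to unit rows is also common in the analysis of uniform sampling, as in \cite[Section 4.2]{nutini}.

Selectable rows were introduced by Nutini et al.\ \cite{nutini}, and the general framework is that of \cite{yaniv}; see also the survey \cite[Section 3.10]{survey}. The fact that a zero residual improves the rate appears for greedy methods in Bai and Wu \cite{bw} and in Su et al.\ \cite{su}. The only earlier proof of the general SSRK theorem that we know is the original one.

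\subsection{Contribution}

We prove the SSRK theorem with its original hypotheses and constant, without appealing to any convergence result for RK. The one change of approach is to rescale the system at every iteration to match the \emph{current} sampling distribution. The sampling weights, the row norms and the normalizing constant then cancel within each row, which removes the computation that occupies most of the original proof.

The original proof is already elementary, and ours rests on the same geometric facts. We claim a more direct argument, not a new mechanism of convergence. We also shorten the proof of the other theorem of \cite{yaniv}, on the size of the Gramian selectable set, and weaken its hypotheses.

\subsection{Organization}

Section~\ref{sec:method} recalls the method. Section~\ref{sec:convergence} contains the proof, its corollaries and a comparison with other arguments. Section~\ref{sec:size} treats the Gramian selectable set, and Section~\ref{sec:conclusion} concludes.

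\subsection{Notation and Assumption}

The system $\mA\vx=\vb$ is consistent, and $\mA\in\R^{m\times n}$ has nonzero rows $\mA_1,\dots,\mA_m$. Its rank is arbitrary. We write $[m]=\{1,\dots,m\}$, and $\norm{\cdot}$ is the Euclidean norm. Given positive probabilities $p_1,\dots,p_m$, put
\[
\mP=\Diag(p_1,\dots,p_m),\qquad \mD=\Diag(\norm{\mA_1},\dots,\norm{\mA_m}),\qquad \mG=\mA\mA^T .
\]
The least-norm solution $\xopt$ lies in the row space $\row(\mA)$, since deleting a null space component would give a shorter solution. For a nonzero matrix $\mM$, let $\sigma_{\min}(\mM)$ be its smallest \emph{nonzero} singular value. Expansion in right singular vectors gives
\begin{equation}\label{eqn:sigma}
\norm{\mM\vv}\ge\sigma_{\min}(\mM)\norm{\vv}\qquad\text{for all }\vv\in\row(\mM).
\end{equation}

\section{Selectable set method}\label{sec:method}

\begin{definition}[\cite{yaniv}]
A set $\cS_k\subseteq[m]$ is selectable for $\vx^k$ if it contains every $i$ with $\mA_i\vx^k\ne b_i$.
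\end{definition}

Algorithm~\ref{alg:ssrk} samples from $p$ conditioned on such a set. If $\cS_k$ is empty, then $\vx^k$ solves the system and the method stops. We write $\Ek$ for expectation over $i_k$ given the past, which determines $\vx^k$ and $\cS_k$.

\begin{algorithm}[ht]
\caption{SSRK \cite{yaniv}}\label{alg:ssrk}
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, $\vb$, $p$, a point $\vx^0\in\row(\mA)$, and a set $\cS_0$ selectable for $\vx^0$
\For{$k=0,1,\dots$, as long as $\cS_k\neq\emptyset$}
\State Draw $i_k\in\cS_k$, giving index $i$ probability $p_i/\sum_{j\in\cS_k}p_j$
\State Compute $\vx^{k+1}$ from \eqref{eqn:update}
\State Choose any set $\cS_{k+1}$ selectable for $\vx^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Non-repetitive selectable set}

Equation $i_k$ holds after step $k$, so one may take $\cS_0=[m]$ and $\cS_{k+1}=[m]\setminus\{i_k\}$. This rule is called NSSRK \cite{yaniv}.

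\subsection{Gramian-based selectable set}

A step along $\mA_{i_k}$ does not change the residual of any row orthogonal to $\mA_{i_k}$. One may therefore take $\cS_k=[m]\setminus\cU_k$, where
\begin{equation}\label{eqn:gram}
\cU_0=\emptyset,\qquad \cU_{k+1}=\{i_k\}\cup\{j\in\cU_k: G_{i_kj}=0\}.
\end{equation}
This is the rule of \cite{nutini}, called GSSRK in \cite{yaniv}, written in terms of the unselectable rows.

\section{Convergence analysis}\label{sec:convergence}

We first prove the general bound, which holds for every way of choosing the selectable sets, and then specialize it.

\begin{theorem}[{\cite[Theorem 3.1]{yaniv}}]\label{thm:main}
In Algorithm~\ref{alg:ssrk}, whenever $q=\sum_{j\in\cS_k}p_j$ is nonzero,
\[
\Ek\normsq{\vx^{k+1}-\xopt}\le\left(1-\frac{\sigma_{\min}^2(\mP^{1/2}\mD^{-1}\mA)}{q}\right)\normsq{\vx^k-\xopt}.
\]
\end{theorem}

\begin{proof}
Rescale row $i$ of $\mA$ to have squared length $p_i/q$, which gives the matrix $\mC=q^{-1/2}\mP^{1/2}\mD^{-1}\mA$. The error $\ve=\vx^k-\xopt$ lies in $\row(\mC)=\row(\mA)$, because $\vx^0$, $\xopt$ and all the steps do. Since $b_i=\mA_i\xopt$, choosing row $i$ in \eqref{eqn:update} removes from $\ve$ its component along $\mC_i$, and so lowers $\normsq{\ve}$ by $(\mC_i\ve)^2/\normsq{\mC_i}$. Unless this amount is zero, row $i$ is selectable and is chosen with probability $\normsq{\mC_i}$. In either case row $i$ contributes $(\mC_i\ve)^2$ to the expected decrease, so by \eqref{eqn:sigma},
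\begin{equation}\label{eqn:progress}
\normsq{\ve}-\Ek\normsq{\vx^{k+1}-\xopt}=\normsq{\mC\ve}\ge\sigma_{\min}^2(\mC)\normsq{\ve}.
\end{equation}
This is the claim, as $\sigma_{\min}^2(\mC)=\sigma_{\min}^2(\mP^{1/2}\mD^{-1}\mA)/q$.
\end{proof}

\subsection{Corollaries}

Say that step $k$ has \emph{factor} $\rho$ if $\Ek\normsq{\vx^{k+1}-\xopt}\le\rho\normsq{\vx^k-\xopt}$. The special cases in \cite[Corollaries 3.2--3.5]{yaniv} follow by writing down $\mC$.

\begin{corollary}
For $p_i=1/m$ and for $p_i=\normsq{\mA_i}/\normsq{\mA}_F$, step $k$ has the respective factors
\[
1-\frac{\sigma_{\min}^2(\mD^{-1}\mA)}{|\cS_k|}
\qquad\text{and}\qquad
1-\frac{\sigma_{\min}^2(\mA)}{\sum_{j\in\cS_k}\normsq{\mA_j}}.
\]
For NSSRK with $k\ge1$, the denominators are $m-1$ and $\normsq{\mA}_F-\normsq{\mA_{i_{k-1}}}$.
\end{corollary}

\begin{proof}
The matrix $\mC$ is $|\cS_k|^{-1/2}\mD^{-1}\mA$ in the first case and $\bigl(\sum_{j\in\cS_k}\normsq{\mA_j}\bigr)^{-1/2}\mA$ in the second. For NSSRK, put $\cS_k=[m]\setminus\{i_{k-1}\}$.
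\end{proof}

The equality in \eqref{eqn:progress} also identifies the best factor for a given selectable set. A restricted singular value of the same kind governs the subspace constrained method of Lok and Rebrova \cite{lr}, whose update is different.

\begin{corollary}\label{cor:sharp}
Fix $\cS\subseteq[m]$ such that $W=\{\vv\in\row(\mA):\mA_i\vv=0\text{ for all }i\notin\cS\}$ is nonzero. Form $\mC$ with $q=\sum_{j\in\cS}p_j$, and let
\[
\lambda=\min\{\normsq{\mC\vv}:\vv\in W,\ \norm{\vv}=1\}.
\]
Every step with $\cS_k=\cS$ has factor $1-\lambda$. No smaller factor holds for all inputs of Algorithm~\ref{alg:ssrk} with the given $\mA$, $\vb$ and $p$.
\end{corollary}

\begin{proof}
If $\cS_k=\cS$, then $\ve\in W$, so $\normsq{\mC\ve}\ge\lambda\normsq{\ve}$ in \eqref{eqn:progress}. Equality holds at $k=0$ when $\cS_0=\cS$ and $\vx^0=\xopt+\vv$ for a minimizer $\vv$.
\end{proof}

\subsection{Comparison with earlier arguments}

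The proof in \cite{yaniv} starts from a sum over $\cS_k$ in which each squared residual carries a probability, a normalizing constant and a row norm. It extracts the constant, enlarges the range of summation, eliminates $\vb$, moves the remaining weights inside the squares and assembles a matrix product. The expected decrease passes through eight successive expressions. With the rows scaled first, this chain is replaced by the single cancellation
\[
\normsq{\mC_i}\cdot\frac{(\mC_i\ve)^2}{\normsq{\mC_i}}=(\mC_i\ve)^2 .
\]
Both proofs use the Pythagorean theorem, the vanishing of the unselectable residuals, and inequality \eqref{eqn:sigma} on the row space. What remains in ours is the argument for RK with squared row norm probabilities \cite{sv,zf}. Arbitrary weights and selectable sets cost only the choice of $\mC$ and the clause ``unless this amount is zero.''

Two other shortcuts suggest themselves. One is to observe that an RK step makes $q$ times the expected progress of an SSRK step, and then quote the RK bound for general probabilities \cite{gr}. This is valid, but it leaves the work inside the quoted theorem.

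The other is to apply the RK bound to the submatrix of selectable rows, which gives bounds of the form stated in \cite[Section 9.2]{nutini}. This can fail when the error is outside the row space of that submatrix. For example, let $c,s>0$ with $c^2+s^2=1$, and take
\[
\mA=\begin{pmatrix}1&0\\c&s\end{pmatrix},\qquad \vb=\mathbf{0},\qquad p_1=p_2=\tfrac12,\qquad \vx^k=\begin{pmatrix}0\\1\end{pmatrix},\qquad \cS_k=\{2\}.
\]
The selectable submatrix is a single unit row, so its RK factor is $0$, whereas $\normsq{\vx^{k+1}}=c^2$. Here $\mC=\mA$, and $\mA\mA^T$ has eigenvalues $1\pm c$. Theorem~\ref{thm:main} thus gives the factor $c$, and Corollary~\ref{cor:sharp} gives the exact factor $c^2$. This is why $\mC$ keeps the unselectable rows even though they are never drawn.

\section{Lower bounds on the size of the Gramian selectable set}\label{sec:size}

Let $\cM$ index a largest family of pairwise orthogonal rows of $\mA$. Equivalently, $\cM$ is a maximum independent set in the graph that joins distinct $i$ and $j$ when $G_{ij}\ne0$. In \cite[Theorem 4.1]{yaniv}, the following bound is stated for a connected graph, an initial point that is not a solution, and after $O(m)$ iterations. The key observation, that the unselectable rows form an independent set, is from that paper. Reading it off from \eqref{eqn:gram} makes the three conditions unnecessary.

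\begin{theorem}
For every $k\ge1$ reached by GSSRK, we have $m-|\cM|\le|\cS_k|\le m-1$.
\end{theorem}

\begin{proof}
The set $\cU_0$ is empty, and \eqref{eqn:gram} adds one row while discarding every earlier row not orthogonal to it. By induction, the rows indexed by $\cU_k$ are pairwise orthogonal. Since $i_{k-1}\in\cU_k$, it follows that $1\le|\cU_k|\le|\cM|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the equations are scaled to match the current sampling probabilities, the expected progress of an SSRK step is the squared norm of the residual. The convergence theorem of Yaniv et al.\ is the singular value bound for that residual.

\subsection{Future directions}

Corollary~\ref{cor:sharp} is exact for one step, but the worst error direction changes with the selectable set. A product of one-step factors may therefore be pessimistic. We have not addressed the long-run rate of GSSRK, which depends on the joint evolution of the error and the sets $\cU_k$.

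\begin{thebibliography}{99}

\bibitem{kaczmarz} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{yaniv} Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis and D. Needell. Selectable set randomized Kaczmarz. arXiv:2110.04703, 2021.

\bibitem{sv} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{zf} A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34:773--793, 2013.

\bibitem{gr} R. M. Gower and P. Richt\'arik. Stochastic dual ascent for solving linear systems. arXiv:1512.06890, 2015.

\bibitem{gmmn} R. M. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

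\bibitem{chj} Y. Censor, G. T. Herman and M. Jiang. A note on the behavior of the randomized Kaczmarz algorithm of Strohmer and Vershynin. \emph{J. Fourier Anal. Appl.}, 15:431--436, 2009.

\bibitem{nutini} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

\bibitem{survey} I. A. Ferreira, J. A. Acebr\'on and J. Monteiro. Survey of a class of iterative row-action methods: the Kaczmarz method. arXiv:2401.02842, 2024.

\bibitem{bw} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.

\bibitem{su} Y. Su, D. Han, Y. Zeng and J. Xie. On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988, 2023.

\bibitem{lr} J. Lok and E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. arXiv:2309.04889, 2023.

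\end{thebibliography}

\end{document}
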